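# Exact Phase Transitions in the Pathwise Generalization of Nonexpansive Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Limmer, Kratsios, Yang, Saqur and Horvath bound the generalization gap of transformers on one Markov trajectory of length $N$ by a succession of rates $N^{-1/n},N^{-2/n},\dots,N^{-1/2}$, up to logarithms. Here $n$ is the context length times the token dimension. Their bound does not tell whether the gap itself has such phases.

We determine the gap, up to constant factors, for depth-$L$ transformers of unrestricted width with bounded operator norms and $1$-Lipschitz blocks. For every Markov process with nondegenerate noise, it has order $\min\{N^{-1/n},\,L^{(n-2)/4}N^{-1/2}\}$. There is therefore exactly one transition, at $N\asymp L^{n/2}$. Before it, the class generalizes no better than the entire Lipschitz ball. Under additional derivative constraints, every intermediate rate $N^{-s/n}$ with $s<n/2$ occurs, at transition times that can be prescribed.

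The lower bounds rest on a construction in which $\mathcal O(\omega^2)$ nonexpansive softmax blocks draw an arbitrary pattern at spatial scale $1/\omega$. This depth is optimal.

## 1. Introduction

Transformers are usually trained on dependent data, and at sample sizes where a bound's constant matters as much as its rate. Limmer et al. (2024) address both issues through higher-order derivatives. A bound on the derivatives of order $s<n/2$ gives the rate $N^{-s/n}$, up to logarithms. Higher orders give faster rates with larger constants, so their guarantee accelerates at a sequence of *transition times*. Three questions remain.

- **(i) Existence of the phases:** Does the true gap accelerate, or only its upper bound?
- **(ii) The cost of depth:** How small can the constant in the final $N^{-1/2}$ phase be?
- **(iii) Logarithms:** Is the factor $\operatorname{polylog}(N)$ needed?

We answer these questions for the class $\mathcal{TC}_L$ of depth-$L$ transformers whose blocks are *nonexpansive*, that is, $1$-Lipschitz. This is a demanding setting for a lower bound, because no layer may amplify its input and no exponential factor in the depth is available.

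Let $(X_i)$ be a Markov chain whose states consist of $M$ tokens in $\mathbb R^d$, and put $n=Md$. For a target $f^\star$, a loss $\ell$ and a horizon $N\le t\le\infty$, define

$$
\mathcal R_t(\mathcal T)=\mathbb E\,\ell(\mathcal T(X_t),f^\star(X_t)),\qquad
\mathcal R^{(N)}(\mathcal T)=\frac1N\sum_{i=1}^N\ell(\mathcal T(X_i),f^\star(X_i)),
$$

where $X_\infty$ has the stationary law. The gap of a class $\mathcal F$ is

$$
\operatorname{Gap}(\mathcal F)=\sup_{\mathcal T\in\mathcal F}|\mathcal R_t(\mathcal T)-\mathcal R^{(N)}(\mathcal T)|.
$$

**Contributions.** Our main statistical result (Theorem 3) is the two-sided estimate

$$
\mathbb E\operatorname{Gap}(\mathcal{TC}_L)\asymp\min\Big\{N^{-1/n},\ \frac{L^{(n-2)/4}}{\sqrt N}\Big\}. \tag{ExactGap}
$$

It holds for each process with nondegenerate noise, including sliding windows of a time series. Theorem 4 shows that all the initial phases of Limmer et al. are attained by subclasses of $\mathcal{TC}_L$.

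Our main analytic result (Theorem 1) supplies the transformers needed for these lower bounds. One highly curved transformer would not suffice. We need $\exp(cL^{n/2})$ well-separated ones, all with bounded weights and nonexpansive blocks.

### 1.1 Related Work

**Empirical measures of Markov chains.** Kloeckner (2020) and Riekert (2022) bound the gap of a full $C^s$-ball along a contracting chain, and Limmer et al. (2024) apply these bounds to transformers. Our upper bound uses the multiscale method going back to Dudley (1969). Lower bounds for a full ball do not transfer to a class contained in it.

**Generalization of transformers and norm-bounded networks.** Edelman et al. (2022) and Sakai and Imaizumi (2026) give upper bounds involving matrix norms stronger than the operator norm. Such norms grow with the width in our examples. Yang, Srebro and Li (2026) give nearly matching bounds in terms of the number of parameters. Golowich, Rakhlin and Shamir (2018) and Vardi, Shamir and Srebro (2022) show that operator norms alone can fail to control generalization, using nonsmooth maps and growing input dimension. Here the input dimension is fixed and every map is analytic.

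**Nonexpansive architectures.** Anil, Lucas and Grosse (2019) and Murari, Furuya and Schönlieb (2025) prove universality of $1$-Lipschitz networks with nonsmooth activations. Closest to Theorem 1 is the universality theorem of Furuya, Murari and Schönlieb (2026). It uses ReLU layers and attention that is nonexpansive in the query when the context is frozen, and it gives no rate. Our damping heads have their gradient-step form, but we need nonexpansiveness in all tokens jointly.

**Growth of derivatives with depth.** The curvature recursion of Entesari, Sharifi and Fazlyab (2024) gives linear growth for nonexpansive layers. Square-root growth is familiar from random networks at criticality (Poole et al., 2016). We need a deterministic version as an auxiliary estimate (Proposition 2) and include its proof.

## 2. Background and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let $\Omega_r$ be the set of matrices with $M$ rows, each of norm at most $r$, with the width determined by context. Inputs lie in $K=\Omega_1\subset\mathbb R^{M\times d}$. The quantity $\|D^sf\|$ is the largest absolute value on $K$ of a partial derivative of order $s$.

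### 2.1 Admissible Data-Generating Processes

The chain has kernel $P$ on $K$ and an arbitrary initial law. The first assumption is that of Limmer et al.

**Assumption 1 (Contraction).** For some $\kappa\in(0,1)$, $\mathcal W_1(P^t(x,\cdot),P^t(y,\cdot))\le\kappa^t|x-y|$ for all $x,y,t$.

This permits a constant trajectory, whose gap is zero. A lower bound therefore needs some noise.

**Assumption 2 (Nondegenerate Noise).** There are $\eta\in(0,1)$ and a cube $\mathcal C$ in the unit ball of $\mathbb R^d$ such that one of the following holds.

- (a) $P(x,\cdot)\ge\eta\operatorname{Unif}(\mathcal C^M)$ for every $x$.
- (b) Each step drops the oldest token and appends a new one. Given any current state, the law of the new token is at least $\eta\operatorname{Unif}(\mathcal C)$.

Independent uniform inputs satisfy Assumptions 1 and 2(a). An autoregression of order $M$ with bounded drift and standard Gaussian noise, projected onto the unit ball, satisfies 2(b). Either assumption gives a unique stationary law.

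### 2.2 The Transformer Model

We use the architecture of Limmer et al. with scalar output. Its components are

$$
\mathcal{MH}(X)_m=\sum_h\sum_{j=1}^M\operatorname{softmax}\big((\langle x_m,S_hx_i\rangle)_{i=1}^M\big)_j\,V_hx_j,
$$

$$
\mathcal{PL}(u)=W_0u+W_2\,\sigma(W_1u+b_1),\qquad
\mathcal{LN}(u)=\frac{\gamma\,v}{\sqrt{1+\frac wk|v|^2}}+\beta,
$$

where $u\in\mathbb R^k$, $v=u-\frac wk(\sum_iu_i)\mathbf 1$ and $w\in[0,1]$. The score matrix $S_h$ merges the query matrix, the key matrix and the factor $d_K^{-1/2}$. The matrix $V_h$ merges the value and output matrices.

A block is $\mathcal{TB}=\mathcal{LN}\circ\mathcal{PL}\circ\mathcal{LN}\circ(\mathrm{id}+\mathcal{MH})$, with $\mathcal{LN}$ and $\mathcal{PL}$ acting on each token. A transformer is

$$
\mathcal T(x)=\langle W,\mathcal{TB}_L\circ\dots\circ\mathcal{TB}_1(x)\rangle+b.
$$

The activation $\sigma$ is not a polynomial, and it extends holomorphically to $|\operatorname{Im}z|<1$ with bounded derivative. This covers softplus, GeLU, Swish and $\tanh$.

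**Definition (Nonexpansive Transformers).** Fix $B\ge3$. The class $\mathcal{TC}_L$ consists of all depth-$L$ transformers, of any widths and numbers of heads, with the following properties.

- **(W)** The quantities $\|S_h\|$, $\sum_h\|V_h\|$, $\|W_0\|$, $\|W_1\|$, $\|W_2\|$, $|\gamma|$ and the moduli of all bias entries are at most $B$. Also $|W|\le1$.
- **(S)** Every block is $1$-Lipschitz on $\Omega_{B+1}$. For inputs in $K$, all block outputs lie in $\Omega_B$.

The identity is an admissible block, so $\mathcal{TC}_L\subset\mathcal{TC}_{L+1}$.

### 2.3 Setting

Throughout, $M\ge2$, $n=Md\ge3$, and $\ell$ and $f^\star$ are smooth. For lower bounds we also assume that $\partial_1\ell(b,f^\star(x))\ne0$ for some $|b|\le B$ and $x\in\mathcal C^M$. The squared loss always has this property.

Constants $c,C$, and those in $\asymp$, may depend on $M,d,B,\sigma,\ell,f^\star,\kappa,\eta$ and the cubes involved. They never depend on $L$, $N$, $t$ or the widths.

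## 3. Main Results

### 3.1 Analytic Results: Drawing Arbitrary Patterns at the Finest Scale

Let $Q_0,\dots,Q_M$ be disjoint closed congruent cubes in the unit ball of $\mathbb R^d$, and put $Q=Q_1\times\dots\times Q_M$. Disjointness takes the place of a positional encoding. Let $Q'$ be the set of inputs in $(Q_0\cup\dots\cup Q_M)^M$ having at least one token in $Q_0$. This set is needed only for sliding windows.

**Theorem 1 (Pattern Realization).** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $\omega\ge1$, let $g:Q\to[-1,1]$ be $\omega$-Lipschitz, and set $g=0$ on $Q'$. Then some $\mathcal T\in\mathcal{TC}_L$ with $L\le C_\varepsilon\omega^2$ satisfies

$$
\sup_{Q\cup Q'}|C_\varepsilon\,\omega\,\mathcal T-g|\le\varepsilon.
$$

It has width at most $C_\varepsilon\omega^n$, at most four heads per block, and output bias $b=0$.

The amplitude $1/\omega$ is the largest order that a $1$-Lipschitz function can have while oscillating at scale $1/\omega$. The depth is also optimal, by the following estimate.

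**Proposition 2.** Every $\mathcal T\in\mathcal{TC}_L$ satisfies $\|D^s\mathcal T\|\le C^s\,s!\,L^{(s-1)/2}$ for all $s\ge1$.

Indeed, take $\varepsilon=1/2$ and let $g$ be a sine wave of large frequency $\omega$ in one coordinate. Finite differences at its extrema show that any $\mathcal T$ with the accuracy of Theorem 1 has $\|D^s\mathcal T\|\ge c_s\omega^{s-1}$. The case $s=2$ forces $L\ge c\omega^2$. The same argument shows that the power of $L$ in Proposition 2 is attained for every $s$.

### 3.2 Statistical Results: The Exact Gap and Its Transition Times

**Theorem 3 (One Phase Transition).** Under Assumption 2 there is a constant $L_0$ such that, for all $L\ge L_0$ and $3M\le N\le t\le\infty$,

$$
\mathbb E\operatorname{Gap}(\mathcal{TC}_L)\asymp
\begin{cases}
N^{-1/n}&\text{if }N\le L^{n/2},\\[2pt]
L^{(n-2)/4}\,N^{-1/2}&\text{if }N\ge L^{n/2}.
\end{cases}
$$

Under Assumption 1 alone, the upper bound holds with the extra factor $\sqrt{1+\log\min\{L,N\}}$.

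The sharp derivative constants explain why there is only one transition. With them, the bounds for the initial phases become

$$
L^{(s-1)/2}N^{-s/n}=L^{-1/2}(L^{n/2}/N)^{s/n},
$$

and all of these meet at $N=L^{n/2}$.

The phases separate when derivatives are constrained further. Let $q$ be the largest integer below $n/2$. Choose any real numbers

$$
1=\tau_0\le\tau_1\le\dots\le\tau_q=L^{n/2},
$$

and put $\tau_s=\tau_q$ for $s>q$. Define

$$
R_s=(\tau_1\cdots\tau_{s-1})^{1/n},\qquad
\mathcal{TC}_L^\tau=\{\mathcal T\in\mathcal{TC}_L:\|D^s\mathcal T\|\le R_s\text{ for }1\le s\le n\}.
$$

**Theorem 4 (Every Cascade Occurs).** Under Assumption 2, for $L,N,t$ as in Theorem 3,

$$
\mathbb E\operatorname{Gap}(\mathcal{TC}^\tau_L)\asymp
\begin{cases}
R_s\,N^{-s/n}&\text{if }\tau_{s-1}\le N\le\tau_s,\quad1\le s\le q,\\[2pt]
R_q\,\tau_q^{1/2-q/n}\,N^{-1/2}&\text{if }N\ge\tau_q.
\end{cases}
$$

The constants do not depend on $\tau$. Under Assumption 1 alone, the upper bound holds with the same extra factor as in Theorem 3.

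## 4. Discussion: Implications for Derivative-Based Guarantees

**I) Depth and context length.** Any width-free bound $C(L)\operatorname{polylog}(N)/\sqrt N$ for $\mathcal{TC}_L$ must have $C(L)\ge L^{(Md-2)/4-o(1)}$. Nonexpansive blocks make the cost of depth polynomial, but the degree grows linearly with the context length. The factor $\operatorname{polylog}(N)$ is unnecessary under either assumption.

**II) When higher derivatives help.** Up to $N\asymp L^{n/2}$, the first-order Lipschitz bound already has the correct order for $\mathcal{TC}_L$. For $\mathcal{TC}_L^\tau$, every derivative order below $n/2$ gives the correct order on its own interval. Given only the derivative constants, the initial phases of Limmer et al. can therefore be improved by logarithmic factors at most.

**III) Architecture.** The exponents are the same for all four activations. The lower bounds use width $\mathcal O(\min\{N,L^{n/2}\})$ and pass to every larger class. This includes the entrywise-bounded classes of Limmer et al. at sufficient width. Indeed, stacking $k$ copies of $I$ and of $S\in\mathbb R^{k\times k}$ gives query and key matrices with bounded entries and score matrix $S$.

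**IV) Limitations.** We do not track the dependence of the constants on $M$ and $d$, and we do not exhibit the critical phase $s=n/2$. The construction needs $M\ge2$, and it uses the convention that $d_K^{-1/2}$ is part of the score matrix being bounded. The lower bounds concern the uniform gap, so a particular training algorithm may do better.

## Appendix A. Notation

The rows of $Z\in\mathbb R^{M\times k}$ are $z_1,\dots,z_M$, viewed as column vectors. Their mean is $\bar z$, and $\tilde Z$ has rows $\tilde z_m=z_m-\bar z$. We call $Z$ *centered* if $\bar z=0$. The same notation applies to a direction $\Xi$ with rows $\xi_m$, so that

$$
|\Xi|^2=|\tilde\Xi|^2+M|\bar\xi|^2.
$$

A dot denotes a directional derivative. We identify $p\otimes z$ with the matrix $pz^\top$, so that $(G\otimes A)Z=GZA^\top$.

## Appendix B. Proof of Theorem 1

The plan is borrowed from quantum phase estimation, as used by Harrow, Hassidim and Lloyd (2009). Attention rotates a wide register by phases that depend on the input. One matrix of norm at most one then acts on the register, and the rotations are undone. The output is a Fejér mean of the pattern stored in that matrix.

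The obstacle is that an input-dependent rotation by an angle of order $h$ expands distances by a factor $1+\Theta(h)$. Steps 1 and 2 reduce this to $1+\mathcal O(h^2)$. We can then afford about $h^{-2}$ rotations, which reach frequency $1/h$.

In this appendix every layer norm is the identity: $w=0$, $\gamma=1$, $\beta=0$.

### B.1 Step 1 – Damping by Self-Attention

For $S\in\mathbb R^{k\times k}$ define

$$
H_S(Z)_m=\sum_j\pi_{mj}S\tilde z_j,\qquad
\pi_{mj}=\operatorname{softmax}\big((\langle z_m,Sz_i\rangle)_i\big)_j.
$$

**Lemma 5.** There are $r_0,\alpha\in(0,1)$, depending only on $M$, with the following property. Let $A$ be skew-symmetric with $\|A\|\le1$, and put $H=H_I+\frac14H_A$. At every $Z\in\Omega_{r_0}$ and in every direction $\Xi$,

$$
\langle\tilde\Xi,\dot H\rangle\ge\alpha\big(|\dot H|^2+|\tilde\Xi A\tilde Z^\top|^2\big)-|\bar\xi|^2.
$$

*Proof.* Constants in this proof depend only on $M$. Let $S\in\{I,A\}$.

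**A seminorm.** The positive terms below can degenerate, so errors must be measured in a seminorm that degenerates with them. For a family $v=(v_m)_{m\le M}$ in any Euclidean space, put

$$
\mathsf m_l(v)=\Big|\sum_mv_m\otimes z_m^{\otimes l}\Big|,\qquad[v]=\sup_{l\ge0}\mathsf m_l(v).
$$

For linear maps $W$, the definition gives

$$
[(Wv_m)_m]\le\|W\|[v],\qquad[(W(v_m\otimes z_m))_m]\le\|W\|[v]. \tag{1}
$$

In particular, for fixed $j$, multiplication of $v_m$ by $\langle z_m,Sz_j\rangle$ has norm at most $r_0$ for this seminorm.

Put $e_{mj}=e^{\langle z_m,Sz_j\rangle}$ and $D_m=\frac1M\sum_je_{mj}$. For small $r_0$, power series show that multiplication by $e_{mj}-1$ or by $1/D_m-1$ has norm $\mathcal O(r_0)$. Hence multiplication by $\pi_{mj}=e_{mj}/(MD_m)$ has norm $\mathcal O(1)$.

Expanding the exponential gives

$$
\sum_{m,j}e_{mj}\langle v_m,v_j'\rangle
=\sum_{l\ge0}\frac1{l!}\Big\langle\sum_mv_m\otimes z_m^{\otimes l},\ \sum_jv_j'\otimes(Sz_j)^{\otimes l}\Big\rangle. \tag{2}
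$$

Its modulus is at most $\sum_l\mathsf m_l(v)\mathsf m_l(v')/l!$. Applying this also to the family $(1/D_m-1)v_m$, we obtain

$$
M\sum_{m,j}\pi_{mj}\langle v_m,v_j'\rangle
=\sum_{m,j}e_{mj}\langle v_m,v_j'\rangle+\mathcal O(r_0)[v][v']=\mathcal O(1)[v][v']. \tag{3}
$$

The same expansion, with $m$ fixed, gives

$$
\Big|\sum_j\pi_{mj}v_j'\Big|\le C[v']. \tag{4}
$$

Let $\mathcal N^2=\sum_l\mathsf m_l(\tilde\xi)^2/l!$. The sequence

$$
\mathsf m_l(\tilde\xi)^2=\sum_{m,j}\langle\tilde\xi_m,\tilde\xi_j\rangle\langle z_m,z_j\rangle^l
$$

satisfies the linear recurrence with characteristic polynomial $\prod_{m,j}(\zeta-\langle z_m,z_j\rangle)$. The moduli of its nonleading coefficients sum to at most $(1+r_0^2)^{M^2}-1$, which is at most $1$ for small $r_0$. The supremum of the sequence is therefore attained at some $l<M^2$. Hence

$$
[\tilde\xi]^2\le(M^2)!\,\mathcal N^2. \tag{5}
$$

**The derivative.** Softmax is unchanged if the scores are replaced by $\langle z_m,S\tilde z_j\rangle$. The derivative of these scores is $E_{mj}\pm E_{jm}+b_j+g_j$, where

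$$
E=E_S=\tilde\Xi S\tilde Z^\top,\qquad b_j=\langle\bar\xi,S\tilde z_j\rangle,\qquad g_j=\langle\bar z,S\tilde\xi_j\rangle,
$$

and the sign is given by $S^\top=\pm S$. Write $\operatorname{Cov}_m$ for covariance in the index $j$ under the weights $\pi_{mj}$. Then $\dot H_S=Y^1+Y^2+Y^3$, with

$$
Y^1_m=\sum_j\pi_{mj}S\tilde\xi_j,\quad
Y^2_m=\operatorname{Cov}_m(E_{mj}\pm E_{jm}+b_j,\,S\tilde z_j),\quad
Y^3_m=\operatorname{Cov}_m(g_j,\,Sz_j).
$$

*First term.* By (2)–(5), $|Y^1|\le C\mathcal N$ and

$$
M\langle\tilde\Xi,Y^1\rangle\ge\pm\mathcal N^2-Cr_0\mathcal N^2,
$$

with the plus sign for $S=I$ and the minus sign for $S=A$.

*Second term.* Clearly $|Y^2|\le C(|E|+|\bar\xi|)$. Also

$$
\langle\tilde\Xi,Y^2\rangle=\sum_m\operatorname{Cov}_m(E_{mj}\pm E_{jm}+b_j,E_{mj}).
$$

The rows of $E$ sum to zero, $\pi_{mj}=1/M+\mathcal O(r_0)$, and $|b_j|\le2r_0|\bar\xi|$. Therefore

$$
M\langle\tilde\Xi,Y^2\rangle\ge|E|^2-|\operatorname{tr}(E^2)|-Cr_0(|E|^2+|\bar\xi|^2).
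$$

The trace has modulus at most $|E|^2$. By cyclicity it equals $\operatorname{tr}((S\tilde Z^\top\tilde\Xi)^2)$, so its modulus is also at most $|\tilde Z^\top\tilde\Xi|^2=\mathsf m_1(\tilde\xi)^2\le\mathcal N^2$. We use the average of the two bounds, $\frac12|E|^2+\frac12\mathcal N^2$.

*Third term.* With $y_m=\sum_i\pi_{mi}Sz_i$, we have

$$
Y^3_m=\sum_j\pi_{mj}g_jSz_j-\Big(\sum_j\pi_{mj}g_j\Big)y_m.
$$

The families $(g_j)_j$, $(g_jSz_j)_j$ and $(\langle\tilde\xi_m,y_m\rangle)_m$ have seminorm at most $Cr_0\mathcal N$. This follows from (1), (5) and the bound for multiplication by $\pi_{mi}$. By (3) and (4), $|Y^3|\le C\mathcal N$ and $|\langle\tilde\Xi,Y^3\rangle|\le Cr_0\mathcal N^2$.

**Conclusion.** Apart from the error terms, the lower bound on $M\langle\tilde\Xi,\dot H_S\rangle$ is $\frac12\mathcal N^2+\frac12|E_I|^2$ for $S=I$. It is $-\frac32\mathcal N^2+\frac12|E_A|^2$ for $S=A$. With $\Gamma=\mathcal N^2+|E_I|^2+|E_A|^2$, it follows that

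$$
M\langle\tilde\Xi,\dot H\rangle\ge\tfrac18\Gamma-Cr_0(\Gamma+|\bar\xi|^2),\qquad
|\dot H|^2+|E_A|^2\le C(\Gamma+|\bar\xi|^2).
$$

Choose $r_0$ small, and then $\alpha$ small. ∎

### B.2 Step 2 – An Almost Nonexpansive Rotation

Split the hidden state as $(U,Z)$, with $U\in\mathbb R^{M\times n}$ and $Z\in\mathbb R^{M\times k}$. Let $u$ be a chosen column of $U$, let $|h|\le1$, and put $r_1=r_0/(2B+2)$. With $A$ and $H$ as in Lemma 5, define

$$
F(U,Z)=\big(U,\ \tilde Z+\Psi-\alpha r_1^{-1}H(r_1Z)\big),\qquad
\Psi=\operatorname{softmax}(huu^\top)\,\tilde ZA^\top,
$$

where softmax acts on each row. Then $F=\mathrm{id}+\mathcal{MH}$ for the following four heads, whose value matrices act on $Z$.

| Score | Value matrix |
|---|---|
| $hu_mu_j$ | $A$ |
| $r_1^2\langle z_m,z_j\rangle$ | $-\alpha I$ |
| $r_1^2\langle z_m,Az_j\rangle$ | $-\frac\alpha4A$ |
| $0$ | $-(1-\alpha)I-(1-\frac\alpha4)A$ |

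The norms of the value matrices sum to at most $3$.

**Lemma 6.** There is $C_1$, depending only on $M$ and $B$, such that $F$ is $(1+C_1h^2)$-Lipschitz on $\Omega_{2B+2}$. On this set, if $u$ is centered, the $Z$-component of $F$ is within $C_1(h^2+|Z|^2)|Z|$ of

$$
\exp\big(\tfrac hM\,uu^\top\otimes A\big)\tilde Z. \tag{6}
$$

*Proof.* Taylor expansion in $h$ gives

$$
\operatorname{softmax}(huu^\top)=\tfrac1M\mathbf 1\mathbf 1^\top+\tfrac hMu\tilde u^\top+\mathcal O(h^2).
$$

The derivative of the remainder in $u$ is also $\mathcal O(h^2)$, and the first term annihilates $\tilde Z$. Moreover $|H(Z)|\le C|Z|^3$ on $\Omega_{r_0}$, because $\pi_{mj}-1/M=\mathcal O(|Z|^2)$ and $\sum_j\tilde z_j=0$. These facts prove the second claim.

For the first, take a unit direction $(\dot U,\Xi)$. Put $E=\tilde\Xi A\tilde Z^\top$ and $G=u\tilde u^\top$. Then $|\dot\Psi|\le C|h|$ and

$$
\langle\tilde\Xi,\dot\Psi\rangle
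=\tfrac hM\langle\tilde\Xi^\top u,A\tilde\Xi^\top\tilde u\rangle+\tfrac hM\langle E,\dot G\rangle+\mathcal O(h^2).
$$

The first term vanishes, since $\tilde\Xi^\top u=\tilde\Xi^\top\tilde u$ and $A$ is skew. Let $\dot H$ be the derivative of $H$ at $r_1Z$ in the direction $\Xi$. Lemma 5 gives

$$
\begin{aligned}
|\tilde\Xi+\dot\Psi-\alpha\dot H|^2
&\le|\tilde\Xi|^2+2\langle\tilde\Xi,\dot\Psi\rangle-2\alpha\langle\tilde\Xi,\dot H\rangle+2|\dot\Psi|^2+2\alpha^2|\dot H|^2\\
&\le|\tilde\Xi|^2+2\alpha|\bar\xi|^2+C|h||E|-2\alpha^2r_1^2|E|^2+Ch^2\\
&\le|\Xi|^2+C'h^2.
\end{aligned}
$$

The last line uses $2\alpha\le M$ and maximizes over $|E|$. Adding $|\dot U|^2$ shows that $\|DF\|^2\le1+C'h^2$ on the convex set $\Omega_{2B+2}$. ∎

### B.3 Step 3 – Encoding the Input as Phases

Fix a centered unit vector $p\in\mathbb R^M$.

**Lemma 7.** For every $\delta\in(0,1)$ there are $c_1\in(0,1)$ and two blocks obeying (W) and (S) whose output columns, after centering, are vectors $u_0(x),\dots,u_n(x)\in\mathbb R^M$ with these properties.

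1. On $K$, $\sum_i|u_i|^2\le1$.
2. On $Q'$, $|u_0|\le\delta c_1$.
3. On $Q$, $|u_0-c_1p|\le\delta c_1$ and $\big|u_i/|u_i|-p\big|\le\delta$ for $i\ge1$.
4. On $Q$, the map $\theta=(|u_i|^2)_{i=1}^n$ satisfies $|\theta(x)-\theta(x')|\ge c_1^2|x-x'|$.

*Proof.* We use the finite-difference argument of Leshno et al. (1993). For each $j$, choose $b\in[0,1]$ with $\sigma^{(j)}(b)\ne0$. The $j$-th difference quotient of $\zeta\mapsto\sigma(\zeta\langle a,y\rangle+b)$ at zero converges to $\sigma^{(j)}(b)\langle a,y\rangle^j$, in $C^1$ on compact sets of $y$. It uses $j+1$ neurons whose input weights tend to zero.

Such powers span the polynomials. Hence every smooth map can be approximated in $C^1$ on a compact set by $W_2\sigma(W_1\,\cdot+b_1)$, with $\|W_1\|\le1$ and bias entries in $[0,1]$. Multiplying $W_2$ by a small constant makes its norm, the global Lipschitz constant and the output on a compact set as small as we wish.

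Let $\iota_m:\mathbb R^d\to\mathbb R^n$ place a token in the $m$-th slot. The first block has no attention. It computes a small multiple of an approximation to a smooth map satisfying

$$
y\mapsto(p_m,M\iota_my,0)\ \text{ on }Q_m\ (m\ge1),\qquad y\mapsto(0,0,M)\ \text{ on }Q_0,
$$

and it appends $n+1$ zero coordinates.

In the second block, a head with zero scores writes the token average of the last two components into the appended coordinates. Up to the small factor and the approximation error, token $m$ now holds a triple $(s,y,j)$. This triple equals $(p_m,x,0)$ on $Q$, while $j\in\{1,\dots,M\}$ on $Q'$.

The perceptron computes $c_1$ times an approximation to the polynomial

$$
(s,y,j)\mapsto\Big(s\prod_{i=1}^M(1-j/i),\ (2+y_1)s,\dots,(2+y_n)s\Big),
$$

with the earlier small factor absorbed into its coefficients. For small $c_1$, the block is admissible and property 1 holds.

Write $x^{(i)}\in[-1,1]$ for the entries of $x$. As the approximations improve, $u_0/c_1$ tends to $p$ on $Q$ and to $0$ on $Q'$. Also $u_i/c_1\to(2+x^{(i)})p$ in $C^1(Q)$. This gives properties 2 and 3. Finally, $\theta/c_1^2$ tends in $C^1(Q)$ to $((2+x^{(i)})^2)_i$, which multiplies distances by at least $2$. Property 4 follows because $Q$ is convex. ∎

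### B.4 Step 4 – Completing the Proof

Take $\delta$ small and apply Lemma 7. The constants in $\mathcal O(\cdot)$ below do not depend on $\delta$, $\omega$ or $g$. Set

$$
\Lambda=\big\lceil\omega/(c_1\delta)^2\big\rceil,\qquad J=\big\lceil(M\Lambda)^2/\delta\big\rceil,\qquad h=M\Lambda/J.
$$

Then $Jh^2\le\delta$ and $\delta/(2M\Lambda)\le h\le\delta$.

**Storing the pattern.** We have $\theta(Q)\subset[0,1]^n$. By property 4, McShane's extension theorem and truncation, there is a $c_1^{-2}\omega$-Lipschitz function $G$ from the torus $(\mathbb R/2\pi\mathbb Z)^n$ to $[-1,1]$ with $G\circ\theta=g$ on $Q$.

The register space is $\mathbb C^{\Lambda^n}$, indexed by $\nu\in\{0,\dots,\Lambda-1\}^n$ and regarded as a real Euclidean space. With normalized Haar measure on the torus, define

$$
\psi_\theta=\Lambda^{-n/2}(e^{\mathrm i\nu\cdot\theta})_\nu,\qquad
O=\Lambda^n\int G(\theta')\,\psi_{\theta'}\psi_{\theta'}^*\,d\theta'.
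$$

Since $\Lambda^n\int\psi_{\theta'}\psi_{\theta'}^*\,d\theta'=I$, the Hermitian matrix $O$ satisfies $\|O\|\le1$.

The number $\langle\psi_\theta,O\psi_\theta\rangle$ is the convolution of $G$ with the Fejér kernel of order $\Lambda$. This kernel is a probability density with mass $\mathcal O(1/(\Lambda r))$ outside $[-r,r]^n$. Taking $r=\delta c_1^2/\omega$ gives

$$
\langle\psi_\theta,O\psi_\theta\rangle=G(\theta)+\mathcal O(\delta). \tag{7}
$$

**The network.** A third block centers the columns, using zero scores and the value matrix $-I$. It then applies the linear contraction producing $U=(u_1,\dots,u_n)$ and $Z_0=h\,u_0\otimes\psi_0$.

Let $A_i$ multiply coordinate $\nu$ by $\mathrm i\nu_i/\Lambda$. It is skew-symmetric and has norm at most one. Apply the following $2nJ+1$ maps in order.

1. For each $i=1,\dots,n$, apply $F$ a total of $J$ times with parameters $(u_i,A_i,h)$.
2. Apply $O$ to every row of $Z$.
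3. For each $i=1,\dots,n$, apply $F$ a total of $J$ times with parameters $(u_i,A_i,-h)$.

Compare this with the ideal evolution in which each $F$ is replaced by (6). All ideal steps are linear maps of $Z$ with norm at most one. While $|Z|\le2|Z_0|\le2h$, Lemma 6 shows that each step adds at most $10C_1h^2|Z_0|$ to the error.

For small $\delta$, induction shows that the total error is $\mathcal O(\delta)|Z_0|$ and that $|Z|\le2|Z_0|$ throughout, for every $x\in K$. In particular, all states lie in $\Omega_B$.

**The output.** Let $x\in Q$, and put $\hat u_i=u_i/|u_i|$. The $J$ ideal steps for index $i$ compose to the isometry $\exp(\pm\Lambda u_iu_i^\top\otimes A_i)$. It sends $\hat u_i\otimes z$ to $\hat u_i\otimes e^{\pm\Lambda\theta_iA_i}z$. By property 3, it sends $p\otimes z$ to within $2\delta|z|$ of $p\otimes e^{\pm\Lambda\theta_iA_i}z$.

The isometry $\mathcal U=\prod_ie^{\Lambda\theta_iA_i}$ maps $\psi_0$ to $\psi_\theta$. The final register is therefore

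$$
Z=c_1h\big(p\otimes\mathcal U^{-1}O\psi_\theta+\mathcal O(\delta)\big).
$$

By (7), the unit readout $p\otimes\psi_0$ returns $c_1h(g(x)+\mathcal O(\delta))$. The same formula holds on $Q'$, where $g=0$ and $|Z|\le2\delta c_1h$.

**Exact nonexpansiveness.** Put $\lambda=(1+C_1h^2)^{-1}$. For small $\delta$ we have $\lambda^{2nJ+1}\ge\frac12$. Replace the $l$-th map $F_l$ in the list by

$$
X\mapsto\lambda^lF_l(\lambda^{1-l}X).
$$

This multiplies the score matrices by at most $4$ and multiplies $W_0$ by $\lambda$, so (W) still holds. By Lemma 6, the new block is $1$-Lipschitz on $\Omega_{B+1}$. The $l$-th state is simply multiplied by $\lambda^l$.

The resulting transformer has depth $2nJ+4\le C(\delta)\omega^2$ and width at most $C(\delta)\omega^n$. On $Q\cup Q'$ it equals $a(g+\mathcal O(\delta))$, where $a=\lambda^{2nJ+1}c_1h\ge c(\delta)/\omega$. Take $\delta$ to be a small multiple of $\varepsilon$, and shrink the readout so that $a=1/(C_\varepsilon\omega)$. ∎

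## Appendix C. Proof of Proposition 2

**One block.** Each sublayer extends holomorphically near its real inputs, and it turns a small complex perturbation $\Delta$ into one of size at most $C|\Delta|$, uniformly in the width. We check the three cases.

- For attention on $\Omega_{B+1}$, the scores change by $\epsilon_{mj}=\mathcal O(|\Delta|)$. The weights become $\pi_{mj}e^{\epsilon_{mj}}/\sum_i\pi_{mi}e^{\epsilon_{mi}}=\pi_{mj}(1+\mathcal O(|\Delta|))$.
- For the layer norm, extend $|v|^2$ bilinearly. The radicand is multiplied by $1+\epsilon$, where $(1+|v|)|\epsilon|\le6|\Delta|$ for $|\Delta|\le1$, because $w/k\le1$. Use the principal square root.
- For the perceptron, use the bound on $\sigma'$ in the strip.

Hence there is a constant $\rho\in(0,1)$ such that $|\mathcal{TB}(X+\Delta)-\mathcal{TB}(X)|\le1$ for $X\in\Omega_{B+1}$ and complex $|\Delta|\le\rho$.

By Cauchy's inequality, the degree-$j$ Taylor term in a real direction $Y$ has norm at most $(|Y|/\rho)^j$. All these terms are real, and by (S) the linear one has norm at most $|Y|$. Separating odd and even terms gives, for $|Y|\le\rho/2$,

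$$
|\operatorname{Im}\mathcal{TB}(X+\mathrm iY)|\le|Y|+\frac{2|Y|^3}{\rho^3},\qquad
|\operatorname{Re}\mathcal{TB}(X+\mathrm iY)-\mathcal{TB}(X)|\le\frac{2|Y|^2}{\rho^2}.
$$

**All blocks.** Let $x\in K$, let $v$ be a real unit vector, and let $|\zeta|\le r:=\rho^{3/2}/(4\sqrt L)$. Feed in $x+\zeta v$. By induction on $l$, the state after $l$ blocks has two properties.

- Its imaginary part has norm at most $r(1+\frac1{2L})^l\le2r\le\rho/2$.
- Its real part is within $r+8lr^2/\rho^2<1$ of the state for the input $x$, and so lies in $\Omega_{B+1}$.

Thus $\varphi(\zeta)=\mathcal T(x+\zeta v)=\sum_sc_s\zeta^s$ is holomorphic on the closed disc of radius $r$. It has real coefficients and satisfies $|\operatorname{Im}\varphi|\le2r$. For $s\ge1$,

$$
|c_s|r^s=\Big|\frac1\pi\int_0^{2\pi}\operatorname{Im}\varphi(re^{\mathrm i\vartheta})\sin(s\vartheta)\,d\vartheta\Big|\le4r.
$$

Directional derivatives of order $s$ are therefore at most $4\,s!\,r^{1-s}$. Polarization bounds the mixed partial derivatives at the cost of a factor $e^s$. ∎

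## Appendix D. Proofs of Theorems 3 and 4

For Theorem 3, take $\tau_s=L^{n/2}$ for all $s\ge1$, so that $R_s=L^{(s-1)/2}$. Then $\mathcal{TC}_L^\tau\subset\mathcal{TC}_L$, and Proposition 2 gives $\|D^s\mathcal T\|\le CR_s$ on $\mathcal{TC}_L$ for $s\le n$. It therefore suffices to treat a general $\tau$, proving the upper bound under the condition $\|D^s\mathcal T\|\le CR_s$ and the lower bound for $\mathcal{TC}^\tau_L$.

Define

$$
a(\omega)=\min_{1\le s\le n}R_s\omega^{-s},\qquad\omega_*=\min\{N^{1/n},\sqrt L\}.
$$

For $s\le q$, the minimum is attained at $s$ when $\tau_{s-1}\le\omega^n\le\tau_s$. It is attained at $s=n$ when $\omega\ge\sqrt L$. The rate claimed in both theorems is thus

$$
\varrho=a(\omega_*)\sqrt{\omega_*^n/N}.
$$

The function $\omega a(\omega)$ is nonincreasing, and $\omega^qa(\omega)$ is nondecreasing on $[1,\sqrt L]$. Since $a(1)=1$, we have $\varrho\ge N^{-1/2}$.

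### D.1 Step 1 – The Upper Bound

Let $f=\ell(\mathcal T,f^\star)$. The transformers are uniformly bounded, and $1\le R_sR_{s'}\le R_{s+s'}$. The chain rule gives $|f|\le C$ and $\|D^sf\|\le CR_s$ for $s\le n$.

**A multiscale expansion.** Take the tensor-product hat functions $\chi_{j,z}$ on the grid $2^{-j}\mathbb Z^n$, keeping those whose support meets $K$. Choose a point $y_{j,z}\in K$ in each support. Let $s_j$ be the least index attaining $a(2^j)$, and let $p_{j,z}$ be the Taylor polynomial of $f$ at $y_{j,z}$ of degree $s_j-1$.

At points of $K$ within distance $C2^{-j}$ of $y_{j,z}$, we have $|f-p_{j,z}|\le Ca(2^j)$. Hence $f_j=\sum_z\chi_{j,z}p_{j,z}$ converges uniformly to $f$ on $K$, and

$$
f_j-f_{j-1}=\sum_{z,z'}\chi_{j,z}\chi_{j-1,z'}(p_{j,z}-p_{j-1,z'}).
$$

When the supports overlap, the polynomial in parentheses is $\mathcal O(a(2^j))$ on the part of $K$ within $2^{-j}$ of $y_{j,z}$. Since $K$ is a convex body, this set contains a ball of radius $c2^{-j}$. By equivalence of norms on polynomials of degree below $n$, its coefficients in the variable $2^j(x-z)$ are $\mathcal O(a(2^j))$.

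We obtain an expansion

$$
f=\sum_{j\ge0}\sum_ic_{j,i}(f)\,\varphi_{j,i},\qquad|c_{j,i}(f)|\le Ca(2^j).
$$

The functions $\varphi_{j,i}$ do not depend on $f$. At level $j$ there are at most $C2^{jn}$ of them, each is $C2^j$-Lipschitz, and $\sum_i|\varphi_{j,i}|\le C$.

**One level.** Let $\mu$ be the stationary law, and let $\Phi_j$ be the vector with entries $\varphi_{j,i}-\mu\varphi_{j,i}$. Its $\ell^1$-norm is at most $C$ at every point.

Under Assumption 1, each entry of $P^l\Phi_j$ is bounded by $C\min\{1,2^j\kappa^l\}$. Under Assumption 2 we have $P^M(x,\cdot)\ge\eta^M\operatorname{Unif}(\mathcal C^M)$, so Doeblin's argument gives the bound $C(1-\eta^M)^{\lfloor l/M\rfloor}$. Put $\mathfrak t_j=j+1$ in the first case and $\mathfrak t_j=1$ in the second. The Markov property gives

$$
\mathbb E\Big|\sum_{i=1}^N\Phi_j(X_i)\Big|^2
\le2\sum_{i=1}^N\sum_{l\ge0}\mathbb E\big|\langle\Phi_j(X_i),P^l\Phi_j(X_i)\rangle\big|\le CN\mathfrak t_j.
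$$

**Summing the levels.** By Cauchy–Schwarz and the pointwise $\ell^1$ bound,

$$
\mathbb E\sup_{\mathcal T}|\mathcal R_\infty(\mathcal T)-\mathcal R^{(N)}(\mathcal T)|
\le C\sum_{j\ge0}a(2^j)\min\Big\{1,\sqrt{2^{jn}\mathfrak t_j/N}\Big\}.
$$

There are three cases for the $j$-th term.

- If $2^j\le\omega_*$, it is at most $\varrho\sqrt{\mathfrak t_j}\,(2^j/\omega_*)^{n/2-q}$.
- If $2^j>\omega_*=N^{1/n}$, it is at most $\varrho\,\omega_*/2^j$.
- If $2^j>\omega_*=\sqrt L$, it is at most $\varrho\sqrt{\mathfrak t_j}\,(\omega_*/2^j)^{n/2}$.

Since $q<n/2$, the sum is at most $C\varrho$ under Assumption 2. It is at most $C\varrho\sqrt{1+\log\omega_*}$ under Assumption 1.

Finally, the functions $f$ are uniformly bounded and uniformly Lipschitz. Under either assumption, $|\mathcal R_t-\mathcal R_\infty|$ therefore decays exponentially in $t\ge N$. It is at most $CN^{-1/2}\le C\varrho$. This proves both upper bounds.

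### D.2 Step 2 – A Large Family of Transformers

By continuity, there are $|b|\le B$ and an interior point $x^0$ of $\mathcal C^M$, with distinct tokens, such that $D:=\partial_1\ell(b,f^\star(x^0))\ne0$. Fix a small $\varepsilon$ and small cubes $Q_0,\dots,Q_M\subset\mathcal C$ as in Section 3.1, with $x^0\in Q$.

For a small constant $c_2$, put

$$
\omega=\big\lfloor\min\{N^{1/n},c_2\sqrt L\}\big\rfloor,\qquad r=\omega^n\le N.
$$

For $L\ge L_0:=c_2^{-2}$, we have $\omega\ge1$ and $c\,\omega_*\le\omega\le\omega_*$.

Identify $Q$ with $[0,1]^n$ by rescaling. Let $I_0=[\frac34,1]^n$. Divide $[0,\frac12]^n$ into $r$ equal cubes, and let $I_1,\dots,I_r$ be their concentric copies of half the side length. Both $I_0$ and $\bigcup_{j\ge1}I_j$ have relative volume $4^{-n}$, and the cubes are $c/\omega$-separated. For each $\chi\in\{\pm1\}^r$ there is thus a $C\omega$-Lipschitz function $g_\chi:Q\to[-1,1]$ that equals $0$ on $I_0$ and $\chi_j$ on $I_j$. Set $g_\chi=0$ on $Q'$.

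Put $\bar a=c_3a(\omega)\le c_3/\omega$, with $c_3$ small. Apply Theorem 1 and shrink the readout. This gives transformers $\mathcal T_\chi$ of depth at most $C\omega^2\le L$ with

$$
|\mathcal T_\chi-\bar ag_\chi|\le\varepsilon\bar a\quad\text{on }Q\cup Q'.
$$

Apply Proposition 2 at that depth, before shrinking the readout. It gives $\|D^s\mathcal T_\chi\|\le C\bar a\omega^s\le R_s$ for $s\le n$. Hence both $b+\mathcal T_\chi$ and the constant $b$ belong to $\mathcal{TC}_L^\tau$.

Let $f_\chi=\ell(b+\mathcal T_\chi,f^\star)-\ell(b,f^\star)$. If $\varepsilon$, the cubes and $c_3$ are small enough, in that order, the mean value theorem gives

$$
|f_\chi-D\bar a\,g_\chi|\le\frac{|D|\bar a}{40M}\quad\text{on }Q\cup Q'. \tag{8}
$$

Since $f_\chi$ is the difference of two losses from the class,

$$
2\operatorname{Gap}(\mathcal{TC}_L^\tau)\ge\max_\chi\Big|\frac1N\sum_{i=1}^Nf_\chi(X_i)-\mathbb Ef_\chi(X_t)\Big|. \tag{9}
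$$

### D.3 Step 3 – The Lower Bound

**Independent pieces of the path.** We use the splitting construction of Nummelin (1978). At each step, toss an independent coin with heads probability $\eta$. On heads, draw the new state in case (a), or the new token in case (b), from the uniform law in Assumption 2. On tails, use the residual kernel.

Cut the first $N$ steps into $\lfloor N/(3M)\rfloor$ segments of length $3M$, ignoring any remainder. Let $V_i$ be the state at step $2M$ of segment $i$. Call the segment *good* if all its coins show heads and $V_i\in Q$. In case (b), also require its first $M$ and last $M$ new tokens to lie in $Q_0$. Each segment is good with a fixed positive probability.

Condition on which segments are good and on all the randomness except the values $V_i$ in good segments. These values are then independent and uniform on $Q$.

In case (a), $V_i$ affects no other state, because the next coin shows heads. In case (b), it affects only the $2M-2$ other windows that overlap it, because the next $M$ coins show heads. These windows lie in $Q'$.

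By (8), the expression inside the modulus in (9) therefore has the form

$$
c_\chi+\frac{D\bar a}N\sum_{i\text{ good}}F_{\chi,i}(V_i),\qquad\sup_Q|F_{\chi,i}-g_\chi|\le\tfrac1{20}.
$$

The numbers $c_\chi$ and the functions $F_{\chi,i}$ are fixed by the conditioning.

**Symmetrization.** Take independent copies $V_i'$ and independent uniform signs $\epsilon_i$. Subtracting the copy removes $c_\chi$, and exchanging $V_i$ with $V_i'$ introduces the signs. Thus

$$
4\,\mathbb E\operatorname{Gap}(\mathcal{TC}_L^\tau)\ge\frac{|D|\bar a}N\,
\mathbb E\max_\chi\sum_{i\text{ good}}\epsilon_i\big(F_{\chi,i}(V_i)-F_{\chi,i}(V_i')\big). \tag{10}
$$

Keep only the indices with $V_i\in\bigcup_{j\ge1}I_j$ and $V_i'\in I_0$. By Jensen's inequality in the other signs, this can only decrease the expectation. Let $m$ be the number of retained indices. Then $m\le N$ and $\mathbb Em\ge cN$.

A retained term with $V_i\in I_j$ equals $\epsilon_i(\chi_j+e_{\chi,i})$, where $|e_{\chi,i}|\le\frac1{10}$. Given $m$, the number $m_j$ of such terms is binomial with mean $\bar m=m/r$. Hölder's inequality gives

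$$
\mathbb E[\sqrt{m_j}\mid m]\ge\frac{\bar m}{\sqrt{1+\bar m}}\ge\frac{\min\{\bar m,\sqrt{\bar m}\}}{\sqrt2}.
$$

Choose $\chi_j$ to be the sign of the sum of the $\epsilon_i$ belonging to $I_j$. By Khintchine's inequality, the main terms contribute in conditional expectation at least

$$
\sum_j\mathbb E\big[\sqrt{m_j/2}\,\big|\, m\big]\ge\tfrac12\min\{m,\sqrt{rm}\}.
$$

For the errors, use the trivial bound and the sub-Gaussian maximal inequality over the $2^r$ choices of $\chi$. Their cost is at most

$$
\tfrac1{10}\min\{m,\sqrt{2rm\ln2}\}\le\tfrac14\min\{m,\sqrt{rm}\}.
$$

Since $m,r\le N$, we have $\min\{m,\sqrt{rm}\}\ge m\sqrt{r/N}$. Substituting into (10) gives

$$
\mathbb E\operatorname{Gap}(\mathcal{TC}_L^\tau)\ge\frac{|D|\bar a}{16N}\,\mathbb Em\,\sqrt{\frac rN}
\ge c\,a(\omega)\sqrt{\frac{\omega^n}N}\ge c'\varrho.
$$

This completes the proofs of Theorems 3 and 4. ∎
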